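\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\dks}{d_{\mathrm{KS}}}

\title{On the Optimal Coverage Inequality for Order Statistics of Heterogeneous Replicates, with Applications to Resampling and Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
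A new draw from a continuous distribution falls between the $k$th and $l$th smallest of $B$ earlier draws with probability $(l-k)/(B+1)$. How much of this survives if the earlier draws have different distributions, and only their average resembles the target? Paul and Kuchibhotla (2026) proved coverage bounds for conditionally independent draws and asked for sharper ones. We determine the worst-case coverage exactly, for every $B$, every pair of ranks, every bound $\kappa$ on the heterogeneity, and every value of the Kolmogorov--Smirnov slack. We also show that their inequality for conditionally IID draws holds without identical distributions, at a cost of at most $\min\{3\kappa^2/\sqrt m,\ \sqrt m/(B+1)\}$ for an endpoint of rank $m$, counted from the nearer end. This cost has the optimal order for all parameter values, and we find its exact asymptotic constant. For ranks proportional to $B$, it replaces a term of order $\kappa^2\log B$ by one of order $\kappa^2/\sqrt B$. If the draws are independent of the target, the cost falls to order $1/B$ and we compute it in closed form. The results apply to pooled and stratified resampling and to conformal prediction.
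\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}

Let $W_{(1)}\le\dots\le W_{(B)}$ be the order statistics of real random variables $W_1,\dots,W_B$. If these variables and a target $W$ are independent and identically distributed (IID) with a continuous law, the rank of $W$ is uniform, and so
\[
\PP\big(W\in[W_{(k)},W_{(l)})\big)=\frac{l-k}{B+1}.
\]
Monte Carlo inference uses this identity where its hypotheses hold only approximately. The target is a function $\psi(Z)$ of the data $Z$, and the replicates $W_i$ are generated independently given $Z$. Define
\begin{equation}\label{eq:defs}
F_i(z)=\PP(W_i\le\psi(Z)\mid Z=z),\qquad
\overline F=\frac1B\sum_{i=1}^BF_i,\qquad
\Delta=\sup_{I}\big|\PP(\overline F(Z)\in I)-\PP(U\in I)\big|,
\end{equation}
where $U$ is uniform on $(0,1)$ and $I$ ranges over all intervals. The quantity of interest is the coverage
\[
C_{k,l}=\PP\big(\psi(Z)\in[W_{(k)},W_{(l)})\big).
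\]
Building on \citet{hall}, \citet[Theorem 1]{pk} proved that if the replicates are conditionally IID, then
\begin{equation}\label{eq:pk1}
\Big|C_{k,l}-\frac{l-k}{B+1}\Big|\le\Delta .
\end{equation}
They deduced that many resampling procedures are valid with a fixed number of replicates.

Identical distributions are lost when resamples are stratified, when subsamples of several sizes are pooled, or when calibration scores come from several populations. For conditionally independent replicates, Theorems 2 and 3 of \citet{pk} bound the coverage of $[W_{(k)},W_{(l)}]$ from below by
\begin{align}
&\frac{l-k}{B+1}-\Delta-B\bar\kappa^2\,(I_B+\Delta)\qquad\text{and}\label{eq:pk2}\\
&1-\frac{3(k+B+1-l)}{2B}-6\,\dks(\overline F(Z),U),\label{eq:pk3}
\end{align}
respectively. Here $\dks$ is the Kolmogorov--Smirnov distance, $F$ is the distribution function of $\psi(Z)$, and
\[
\bar\kappa^2=\frac1B\sum_{i=1}^B\sup_z|F_i(z)-F(\psi(z))|^2,\qquad
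I_B=\int_0^1\min\Big\{1,\frac1{By(1-y)}\Big\}\,dy\sim\frac{2\log B}{B}.
\]
The first bound rests on the total variation estimate of \citet{ehm}, and it becomes vacuous as $B$ grows with $\bar\kappa>0$ fixed. The second rests on a comparison theorem of \citet{hoeffding56}, and it inflates the miscoverage by a factor $3/2$ however large $B$ is. Paul and Kuchibhotla name the sharpening of these bounds as their first open direction. This paper finds the optimal bound.

It may seem surprising that heterogeneity costs anything. When the target is a fixed quantile of the average distribution, Hoeffding's theorem shows that the usual order-statistic intervals become conservative; see \citet{sen} and \citet{einmahl} for related results. The reason is that the number of replicates below the target is less variable than a binomial count. For a random target, the smaller variance helps when the conditional mean of the count lies between $k$ and $l$, and hurts when it lies outside. A model can be heterogeneous only at those values of $Z$ where it hurts. The damage is confined, however, to conditional means within a few standard deviations of an endpoint. A total variation estimate does not detect this localization, and our bounds do.

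Other recent work addresses different parts of the problem. \citet{huang} gives coverage bounds under approximate invariance, which are made explicit for conditionally IID transformations. \citet{br} control Monte Carlo $p$-values from conditionally IID copies that are not jointly exchangeable with the data. The closest result for heterogeneous replicates is that of \citet{bb}, who bound the one-sided coverage loss by a term of order $1/B$ when the target is an independent draw from the average distribution. We show that this rate fails under conditional independence, and we find the exact constant in the independent case.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=0.35em]
\item We remove the assumption of identical distributions from \eqref{eq:pk1}. Suppose the standard deviation of the numbers $F_1(Z),\dots,F_B(Z)$ is at most $\kappa$; both $\kappa=\bar\kappa$ and $\kappa=1/2$ are always admissible. With $m_j=\min\{j,B+1-j\}$, we prove for $1\le k<l\le B$ that
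\[
\Big|C_{k,l}-\frac{l-k}{B+1}\Big|\le\Delta+\sum_{j\in\{k,l\}}\min\Big\{\frac{3\kappa^2}{\sqrt{m_j}},\ \frac{\sqrt{m_j}}{B+1}\Big\}.
\]
The full statement, Theorem~\ref{thm:master}, contains \eqref{eq:pk1} and implies both \eqref{eq:pk2} and \eqref{eq:pk3}.

\item We prove optimality. Theorem~\ref{thm:size} gives a lower bound of matching order for the cost of an endpoint, and its asymptotic value uniformly in $\kappa$. Theorem~\ref{thm:exact} gives the exact worst-case coverage in finite samples. At $\kappa=0$ it is the best possible form of the lower bound in \eqref{eq:pk1}.

\item When the $F_i(Z)$ increase together, as they do if the replicates are independent of $Z$, Theorem~\ref{thm:mono} gives the exact cost of an endpoint in closed form. It is less than $1/B$.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:master} states the theorems and compares them with \eqref{eq:pk1}--\eqref{eq:pk3}. Section~\ref{sec:app} treats pooled resampling, stratified resampling and conformal prediction. Section~\ref{sec:disc} lists what remains open. All proofs are in the appendix.

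\section{Master theorems}\label{sec:master}

Throughout, $B\ge2$, $W_{(0)}=-\infty$ and $W_{(B+1)}=+\infty$. The ranks satisfy $0\le k<l\le B+1$ and $(k,l)\ne(0,B+1)$. We call the interval one-sided if $k=0$ or $l=B+1$. In the notation of \citet{pk}, $k=a$ and $l=B-b$.

For $p\in[0,1]^B$, let $S_p$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_B$, and put
\[
\bar p=\frac1B\sum_{i=1}^Bp_i,\qquad
\sigma^2(p)=\frac1B\sum_{i=1}^B(p_i-\bar p)^2,\qquad
\mathcal P_\kappa(u)=\{p\in[0,1]^B:\bar p=u,\ \sigma(p)\le\kappa\}.
\]
Write $\mathbf F(z)=(F_1(z),\dots,F_B(z))$. We measure heterogeneity by the random variable $\sigma_Z=\sigma(\mathbf F(Z))$, which satisfies $\sigma_Z\le\min\{\bar\kappa,1/2\}$. For $0\le j\le B+1$, define
\begin{equation}\label{eq:eps}
G_j(u)=\PP(\Bin(B,u)\ge j),\qquad
L_j(u)=\min_{p\in\mathcal P_\kappa(u)}\PP(S_p\ge j),\qquad
\eps_j(\kappa)=\int_0^1(G_j-L_j)(u)\,du .
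\end{equation}
The nonnegative number $\eps_j(\kappa)$ depends only on $B$, $j$ and $\kappa$. We call it the cost of rank $j$. Finally, let $m_j=\min\{j,B+1-j\}$ and $v_j=j(B-j)/B$.

\begin{theorem}\label{thm:master}
Let $W_1,\dots,W_B$ be conditionally independent given $Z$. Fix any $\kappa\ge0$ and set $\Delta_\kappa=\Delta+\PP(\sigma_Z>\kappa)$. Then
\begin{equation}\label{eq:master}
-\Delta_\kappa-\eps_k(\kappa)-\eps_{B+1-l}(\kappa)\ \le\ C_{k,l}-\frac{l-k}{B+1}\ \le\ \Delta_\kappa+\eps_{B+1-k}(\kappa)+\eps_l(\kappa).
\end{equation}
The costs $\eps_0$, $\eps_1$ and $\eps_{B+1}$ vanish, and for $2\le j\le B$,
\begin{equation}\label{eq:cost}
\eps_j(\kappa)\ \le\ \min\Big\{\frac{3\kappa^2}{\sqrt{m_j}},\ \frac{\sqrt{m_j}}{B+1}\Big\}\ \le\ \kappa\sqrt{\frac3{B+1}} .
\end{equation}
\end{theorem}

For conditionally IID replicates, the choice $\kappa=0$ gives \eqref{eq:pk1}. In general the slack beyond $\Delta$ can be made to vanish in two situations: when $\sigma_Z\to0$ in probability, whatever $B$ is, and when $B\to\infty$, whatever the heterogeneity is. The proof is in Section~\ref{app:master}. The estimate \eqref{eq:cost} comes from the following finer bounds, proved in Section~\ref{app:fine}.

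\begin{prop}\label{prop:fine}
For $1\le j\le B$ and $\kappa\ge0$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\displaystyle\eps_j(\kappa)\le\frac1{B+1}\Big(\sqrt{\frac{v_j}{2\pi}}+\frac jB\Big)$;
\item $\displaystyle\eps_j(\kappa)\le\kappa^2\Big(\frac1{\sqrt{2\pi v_j}}+\frac{B}{(j-1)(B-j)}\Big)$, provided $2\le j\le B-1$;
\item $\eps_j(\kappa)\le\min\{j,4\}\,\kappa^2/2$.
\end{enumerate}
\end{prop}

Part (b) is the main estimate. Hoeffding's theorem compares $\PP(S_p\ge j)$ with a binomial tail in the direction we need only when $B\bar p\ge j$. For smaller means, we tilt the Bernoulli variables until their mean is exactly $j$, apply the theorem there, and tilt back. This bounds $\PP(S_p\ge j)$ from below by a binomial tail with a slightly smaller success probability (Lemma~\ref{lem:tilt}).

\begin{remark}[Comparison with the earlier bounds]
Take $\kappa=\bar\kappa$. By (c), the two costs sum to at most $\min\{B,4\}\bar\kappa^2\le BI_B\bar\kappa^2$. Hence \eqref{eq:master} implies \eqref{eq:pk2}, and the term $B\bar\kappa^2\Delta$ is not needed. Next take $\kappa=1/2$. By (a),
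\begin{equation}\label{eq:tailcost}
\frac j{B+1}+\eps_j(\kappa)\le\frac jB+\frac{\sqrt{j/(2\pi)}}{B+1}\le\frac{3j}{2B}.
\end{equation}
Since $\Delta\le2\dks(\overline F(Z),U)$, \eqref{eq:master} also implies \eqref{eq:pk3}, with $2$ in place of $6$.

For example, let $B=999$, $k=50$, $l=950$ and $\Delta=0$, so that the nominal coverage is $0.9$. With no restriction on heterogeneity, \eqref{eq:pk3} allows a loss of $0.050$, whereas (a) allows $0.0056$. If $\bar\kappa=0.1$, then \eqref{eq:pk2} allows a loss of $0.158$, whereas (b) allows $0.0016$.
\end{remark}

\begin{remark}[Ties]
All theorems in this section hold for $(W_{(k)},W_{(l)}]$, with the same proofs, if $F_i$ is defined with a strict inequality. The lower bounds on coverage always hold for the closed interval $[W_{(k)},W_{(l)}]$. The upper bounds hold for it if $\PP(W_i=\psi(Z))=0$ for all $i$. Some such condition is necessary: if every $W_i$ takes values in $\{\psi(Z),\psi(Z)+1\}$, the coverage of the closed interval does not depend on $l$.
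\end{remark}

The next theorem shows that the order of \eqref{eq:cost} is correct for all parameter values.

\begin{theorem}\label{thm:size}
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a universal constant $c>0$ such that, for all $2\le j\le B$ and $\kappa\ge0$,
\[
\eps_j(\kappa)\ge c\,\min\Big\{\frac{\kappa^2}{\sqrt{m_j}},\ \frac{\sqrt{m_j}}B\Big\}.
\]
\item As $m_j\to\infty$, uniformly in $B$ and in $\kappa>0$,
\[
\eps_j(\kappa)=(1+o(1))\,\frac{\sqrt{v_j}-\sqrt{(v_j-B\kappa^2)_+}}{B\sqrt{2\pi}} .
\]
\end{enumerate}
\end{theorem}

The numerator in (ii) is the largest amount by which heterogeneity can reduce the standard deviation of a count with mean $j$. Taking $\kappa^2=v_j/B$ shows that the constant $1/\sqrt{2\pi}$ cannot be lowered in either (a) or (b) of Proposition~\ref{prop:fine}. The proof is in Section~\ref{app:size}.

We now turn to the exact worst case. Let $C^{\min}_{k,l}(\kappa,\delta)$ be the infimum of $C_{k,l}$ over all models in which the replicates are conditionally independent, $\sigma_Z\le\kappa$ almost surely, and $\Delta\le\delta$. Define
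\begin{equation}\label{eq:Lambda}
\Lambda(u)=\min_{p\in\mathcal P_\kappa(u)}\PP(k\le S_p<l).
\end{equation}
We call a function on $[0,1]$ unimodal if its upper level sets are intervals.

\begin{theorem}\label{thm:exact}
For every $\kappa\ge0$ the function $\Lambda$ is continuous and unimodal. For every $\delta\in[0,1]$,
\begin{equation}\label{eq:exact}
C^{\min}_{k,l}(\kappa,\delta)=\int_0^1\Lambda(u)\,du-\max_{0\le t\le1-\delta}\int_t^{t+\delta}\Lambda(u)\,du .
\end{equation}
Moreover,
\begin{equation}\label{eq:additive}
\int_0^1\Lambda(u)\,du=\frac{l-k}{B+1}-\eps_k(\kappa)-\eps_{B+1-l}(\kappa)+R,\qquad 0\le R\le e^{-2(l-k)^2/B},
\end{equation}
and $R=0$ for one-sided intervals.
\end{theorem}

Thus, at $\Delta=0$, the lower bound of Theorem~\ref{thm:master} is exact for one-sided intervals, and exact up to $R$ for two-sided ones. For instance, fix $\alpha\in(0,1)$ and consider equal-tailed intervals with $k/B\to\alpha/2$. By Theorems~\ref{thm:size} and~\ref{thm:exact}, the worst-case loss of coverage under unrestricted heterogeneity is
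\[
(1+o(1))\sqrt{\frac{\alpha(2-\alpha)}{2\pi B}},
\]
while \eqref{eq:pk3} allows a loss tending to $\alpha/2$. When $\kappa=0$ we have $\Lambda=G_k-G_l$, and the extremal models are conditionally IID. In that case \eqref{eq:exact} replaces the slack $\Delta$ in the lower bound of \eqref{eq:pk1} by the optimal slack $\max_t\int_t^{t+\Delta}(G_k-G_l)$.

The main step in the proof, given in Section~\ref{app:exact}, is the unimodality of $\Lambda$. We derive it from Newton's inequalities.

\begin{remark}[Computing the envelope]\label{rem:compute}
The minimum in \eqref{eq:Lambda} is attained at a vector with at most two distinct values in $(0,1)$, and with $\sigma(p)=\kappa$ if there are two. So $\Lambda(u)$, and in particular $L_j(u)$, is a minimum over $O(B^3)$ explicit candidates. See Section~\ref{app:compute}.
\end{remark}

The costs above are attained by letting the heterogeneity change abruptly with $\overline F(Z)$. This is impossible if the $F_i(Z)$ increase together. We call the model \emph{comonotone} if the vectors $\mathbf F(z)$, for $z$ in a set of probability one, are totally ordered coordinatewise. This holds whenever $(W_1,\dots,W_B)$ is independent of $Z$, because each $F_i(z)$ is then a nondecreasing function of $\psi(z)$.

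\begin{theorem}\label{thm:mono}
Let $W_1,\dots,W_B$ be conditionally independent given $Z$, and let the model be comonotone. Put $\eps_0^*=0$ and
\[
\eps_j^*=\frac{(j-1)(B+1-j)}{B(B+1)(B+2-j)},\qquad 1\le j\le B+1 .
\]
Then
\[
-\Delta-\eps_k^*-\eps_{B+1-l}^*\ \le\ C_{k,l}-\frac{l-k}{B+1}\ \le\ \Delta+\eps_{B+1-k}^*+\eps_l^* .
\]
For every one-sided interval, each bound is attained by a model in which $\Delta=0$ and $W_1,\dots,W_B,Z$ are independent.
\end{theorem}

Since $\eps_j^*\le j/(B(B+1))$, an interval with nominal miscoverage $\alpha$ has actual miscoverage at most $\alpha(1+1/B)+\Delta$ in a comonotone model. The proof, in Section~\ref{app:mono}, starts by swapping one replicate with an independent copy, as in \citet{bb}. We turn the swap into an identity and bound its remainder sharply.

\section{Applications}\label{sec:app}

The three corollaries below are proved in Section~\ref{app:cor}. In the first two, $Z$ is the data and $\psi(Z)$ is a root evaluated at the true parameter. Then $C_{k,l}$ is the coverage of the confidence set obtained by inverting the root.

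\subsection{Pooling resamples of different types}

Suppose the replicates come from several schemes, such as subsamples of different sizes or different multiplier laws. Recall that $F$ is the distribution function of $\psi(Z)$, and define
\[
D_i=\sup_x|\PP(W_i\le x\mid Z)-F(x)|,\qquad D=\Big(\frac1B\sum_{i=1}^BD_i^2\Big)^{1/2}.
\]

\begin{corollary}\label{cor:pool}
If the replicates are conditionally independent and $F$ is continuous, then for every $\kappa>0$,
\[
\Big|C_{k,l}-\frac{l-k}{B+1}\Big|\le2\kappa+4\kappa^2+2\,\PP(D>\kappa).
\]
\end{corollary}

It therefore suffices that $D\to0$ in probability, and $B$ may be fixed or grow at any rate. By contrast, $\bar\kappa$ in \eqref{eq:pk2} involves a supremum over all data sets, which bootstrap consistency does not control.

\subsection{Stratified resampling}

Split the randomness of a resampling scheme into $B$ strata of equal probability, and draw one replicate independently from each. The strata may depend on the data. The conditional laws of the replicates may be very different, but their average is the usual resampling law. Hence $\Delta$ is the same as for ordinary resampling.

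\begin{corollary}\label{cor:strat}
For any such stratification and any $1\le k\le B/2$,
\[
C_{k,B+1-k}\ge1-\frac{2k+\sqrt{2k/\pi}}{B}-\Delta .
\]
\end{corollary}

For a guarantee of $0.9-\Delta$ with $B=999$, one may take $k=47$. Ordinary resampling permits $k=50$, while \eqref{eq:pk3} permits only $k=33$ even when $\Delta=0$.

\subsection{Conformal prediction}

Let $R_1,\dots,R_B$ be calibration scores with order statistics $R_{(j)}$, and let $R_{B+1}$ be the test score. The split conformal set with threshold $R_{(j)}$ covers the test response exactly when $R_{B+1}\le R_{(j)}$. Let $d$ be the Kolmogorov--Smirnov distance between the law of $R_{B+1}$ and the average of the laws of $R_1,\dots,R_B$.

\begin{corollary}\label{cor:cp}
If $R_1,\dots,R_{B+1}$ are independent, then for $1\le j\le B$,
\[
\frac{j-1}B+\frac1{B(j+1)}-d\ \le\ \PP(R_{B+1}\le R_{(j)})\ \le\ \frac jB-\frac1{B(B+2-j)}+d,
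\]
where the upper bound assumes that the calibration scores have continuous laws. Both bounds are attained with $d=0$.
\end{corollary}

Only the average calibration law enters. The bounds of \citet{bcrt}, and those of \citet[Corollary 5]{pk} for the usual threshold, involve the distance of each individual score from the test score. For $d=0$, Theorem 4.1 of \citet{bb} with groups of size one already gives the lower bound $(j-1)/B$. Our gain over that result is the second term, which makes the bound exact for every $B$ and $j$, together with the exact upper bound.

\section{Discussion}\label{sec:disc}

For conditionally independent replicates, the order-statistic inequality needs only the average of the $F_i(Z)$ to be nearly uniform. For ranks proportional to $B$, the price of unequal distributions has exact order $\kappa^2/\sqrt B$ for $0<\kappa\le1/2$. It is less than $1/B$ per endpoint in comonotone models.

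Some questions remain. For two-sided intervals we have determined the smallest possible coverage exactly, but we have only bounded the largest. In the comonotone case our constants are exact for each endpoint separately, and we do not claim that they can be attained at both endpoints together. Finally, we assume conditional independence throughout, so our results do not improve the total variation bound of \citet[Theorem 4]{pk} for arbitrarily dependent replicates.

\newpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Appendix
\end{center}

\section{Auxiliary results}\label{app:aux}

We write $\one$ for the vector of ones and $\ind$ for an indicator. The sums $S_p^{(i)}$ and $S_p^{(i,i')}$ are obtained from $S_p$ by omitting the indicated terms. The event $W_{(k)}\le\psi(Z)<W_{(l)}$ occurs exactly when $k\le\sum_i\ind\{W_i\le\psi(Z)\}<l$. So, conditioning on $Z$ as in \citet{hall} and \citet{pk},
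\begin{equation}\label{eq:count}
C_{k,l}=\EE f(\mathbf F(Z)),\qquad\text{where}\quad f(p)=\PP(k\le S_p<l).
\end{equation}

Theorem 5 of \citet{hoeffding56} states that, for integers $s,t$ with $0\le s\le B\bar p\le t\le B$,
\begin{equation}\label{eq:hoeff}
\PP(s\le S_p\le t)\ge\PP(s\le\Bin(B,\bar p)\le t).
\end{equation}
Since $u\one\in\mathcal P_\kappa(u)$, it follows that
\begin{equation}\label{eq:LG}
L_j(u)=G_j(u)\qquad\text{for }u\ge j/B .
\end{equation}

For $p$ with $0<\bar p<1$, let $\gamma_p$ be the broken line from $0$ through $p$ to $\one$:
\[
\gamma_p(u)=\frac u{\bar p}\,p\quad(0\le u\le\bar p),\qquad
\gamma_p(u)=\one-\frac{1-u}{1-\bar p}\,(\one-p)\quad(\bar p\le u\le1).
\]
If $\bar p\in\{0,1\}$, let $\gamma_p(u)=u\one$.

\begin{lemma}\label{lem:path}
If $\sigma(p)\le\kappa$, then $\gamma_p(u)\in\mathcal P_\kappa(u)$ for all $u$. For every set $A$ of integers, the map $u\mapsto\PP(S_{\gamma_p(u)}\in A)$ is $B$-Lipschitz, and
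\begin{equation}\label{eq:envelope}
\min_{p\in\mathcal P_\kappa(u)}\PP(S_p\in A)=\min_{p:\,\sigma(p)\le\kappa}\PP(S_{\gamma_p(u)}\in A).
\end{equation}
Consequently $L_j$ and $\Lambda$ are $B$-Lipschitz, and $L_j$ is nondecreasing.
\end{lemma}

\begin{proof}
The vector $\gamma_p(u)$ has mean $u$. Its deviations from the mean are those of $p$, multiplied by a factor in $[0,1]$. This proves the first claim, and \eqref{eq:envelope} follows because $\gamma_p(\bar p)=p$. Each coordinate of $\gamma_p$ is nondecreasing, so $\|\gamma_p(u)-\gamma_p(u')\|_1=B|u-u'|$. The partial derivatives of $p\mapsto\PP(S_p\in A)$ lie in $[-1,1]$, and those of $p\mapsto\PP(S_p\ge j)$ are nonnegative. This gives the Lipschitz and monotonicity properties along each path, and both pass to the minimum in \eqref{eq:envelope}.
\end{proof}

The next lemma combines \eqref{eq:hoeff} with the standard device of exponential tilting.

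\begin{lemma}\label{lem:tilt}
Let $1\le j\le B-1$, $q=j/B$ and $0<w\le q$. If $\bar p=u>0$ and
\begin{equation}\label{eq:tiltcond}
(1-q)\,u\,(u-w)\ge(q-w)\,\sigma^2(p),
\end{equation}
then $\PP(S_p\ge j)\ge G_j(w)$.
\end{lemma}

\begin{proof}
Put
\[
\rho=\frac{w(1-q)}{q(1-w)}\in(0,1],\qquad \tau(x)=\frac{x}{\rho+(1-\rho)x},\qquad r_i=\tau(p_i).
\]
The map $\tau$ is an increasing bijection of $[0,1]$ with $\tau(w)=q$. By the Cauchy--Schwarz inequality,
\[
\bar r\ge\frac{u^2}{B^{-1}\sum_ip_i(\rho+(1-\rho)p_i)}=\frac{u^2}{\rho u+(1-\rho)(u^2+\sigma^2(p))}.
\]
We have $q(1-w)\rho=w(1-q)$ and $q(1-w)(1-\rho)=q-w$. Hence the right side is at least $q$ exactly when
\[
(1-w)u^2\ge w(1-q)u+(q-w)(u^2+\sigma^2(p)),
\]
which is \eqref{eq:tiltcond}. So $\bar r\ge q$. Decreasing the coordinates of $p$ can only decrease $\PP(S_p\ge j)$, so it suffices to prove the conclusion when $\bar r=q$, that is, when $\EE S_r=j$.

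Since $p_i=\rho r_i/(1-r_i+\rho r_i)$,
\begin{equation}\label{eq:ratio}
\PP(S_p\ge j)=\frac{\EE[\rho^{S_r}\ind\{S_r\ge j\}]}{\prod_i(1-r_i+\rho r_i)} .
\end{equation}
For integers $0\le s\le B$,
\[
\rho^s\ind\{s\ge j\}=\sum_{t=j}^{B-1}(\rho^t-\rho^{t+1})\ind\{j\le s\le t\}+\rho^B\ind\{j\le s\le B\}.
\]
The coefficients are nonnegative, and every interval $[j,t]$ contains $\EE S_r$. By \eqref{eq:hoeff}, the numerator in \eqref{eq:ratio} is therefore at least its value at $r=q\one$. By the arithmetic--geometric mean inequality, the denominator is at most its value at $r=q\one$. The vector $r=q\one$ corresponds to $p=w\one$, for which the ratio equals $G_j(w)$.
\end{proof}

The last lemma is an interpolation version of the decomposition over pairs used in binomial approximation; compare \citet{ehm}. Write $\nabla^2g(y)=g(y+1)-2g(y)+g(y-1)$.

\begin{lemma}\label{lem:mix}
Let $\bar p=u$, $\sigma(p)>0$ and $p(t)=u\one+t(p-u\one)$. Draw $t\in[0,1]$ with density $2t$, and independently draw a pair $i<i'$ with probability proportional to $(p_i-p_{i'})^2$. Given these, let $Y$ be distributed as $1+S^{(i,i')}_{p(t)}$. Then $1\le Y\le B-1$, $\Var Y\le Bu(1-u)+1$, and for every function $g$,
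\begin{equation}\label{eq:mix}
\EE g(S_{u\one})-\EE g(S_p)=\frac{B\sigma^2(p)}2\,\EE\nabla^2g(Y).
\end{equation}
In particular, with $h_p(y)=\PP(Y=y)$,
\begin{equation}\label{eq:mixtail}
G_y(u)-\PP(S_p\ge y)=\frac{B\sigma^2(p)}2\,\{h_p(y-1)-h_p(y)\},\qquad1\le y\le B .
\end{equation}
\end{lemma}

\begin{proof}
Let $A_i=\EE[g(S^{(i)}_{p(t)}+1)-g(S^{(i)}_{p(t)})]$. Conditioning on the other member of the pair gives
\[
A_i-A_{i'}=-t(p_i-p_{i'})\,\EE\nabla^2g\big(1+S_{p(t)}^{(i,i')}\big).
\]
Therefore
\begin{align*}
\frac d{dt}\EE g(S_{p(t)})&=\sum_i(p_i-u)A_i=\frac1B\sum_{i<i'}(p_i-p_{i'})(A_i-A_{i'})\\
&=-\frac tB\sum_{i<i'}(p_i-p_{i'})^2\,\EE\nabla^2g\big(1+S_{p(t)}^{(i,i')}\big).
\end{align*}
Integrating over $t$ and using $\sum_{i<i'}(p_i-p_{i'})^2=B^2\sigma^2(p)$ gives \eqref{eq:mix}. The choice $g(s)=\ind\{s\ge y\}$ gives \eqref{eq:mixtail}. Given $(t,i,i')$, the mean of $Y$ is $Bu+1-p_i(t)-p_{i'}(t)$, which is within $1$ of $Bu$. Its conditional variance is at most $\Var S_{p(t)}\le Bu(1-u)$. Hence $\Var Y\le\EE(Y-Bu)^2\le Bu(1-u)+1$.
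\end{proof}

\section{Proof of Theorem~\ref{thm:master}}\label{app:master}

Let $T=\overline F(Z)$, and define
\[
H_j(u)=\max_{p\in\mathcal P_\kappa(u)}\PP(S_p\ge j)=1-L_{B+1-j}(1-u),
\]
where the identity follows on replacing $p$ by $\one-p$. By Lemma~\ref{lem:path}, $L_j$ and $H_j$ are nondecreasing. Since $\int_0^1G_j=1-j/(B+1)$,
\begin{equation}\label{eq:integrals}
\int_0^1L_j=1-\frac j{B+1}-\eps_j(\kappa),\qquad\int_0^1H_j=1-\frac j{B+1}+\eps_{B+1-j}(\kappa).
\end{equation}
We claim that
\begin{equation}\label{eq:sandwich}
L_k(T)-H_l(T)-\ind\{\sigma_Z>\kappa\}\le f(\mathbf F(Z))\le H_k(T)-L_l(T)+\ind\{\sigma_Z>\kappa\}.
\end{equation}
If $\sigma_Z\le\kappa$, this holds because $\mathbf F(Z)\in\mathcal P_\kappa(T)$. Otherwise it holds because $L_k-H_l\le1$ and $H_k\ge G_k\ge G_l\ge L_l$.

For nondecreasing functions $A,A':[0,1]\to[0,1]$, write
\[
A(u)-A'(u)=\int_0^1\big[\ind\{A(u)>x\}-\ind\{A'(u)>x\}\big]\,dx .
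\]
For each $x$ the integrand, as a function of $u$, is plus or minus the indicator of an interval. Hence $|\EE(A-A')(T)-\int_0^1(A-A')|\le\Delta$. Taking expectations in \eqref{eq:sandwich} and using \eqref{eq:count} and \eqref{eq:integrals} proves \eqref{eq:master}.

Clearly $\eps_0=\eps_{B+1}=0$. Also $\eps_1=0$, because $\prod_i(1-p_i)\le(1-\bar p)^B$. It remains to deduce \eqref{eq:cost} from Proposition~\ref{prop:fine}. Let $2\le j\le B$ and $m=m_j$.

If $m\le2$, part (c) gives $\eps_j\le2\kappa^2\le3\kappa^2/\sqrt m$. For $j<B$, put $n=B-j$. The factor multiplying $\kappa^2$ in part (b) equals
\begin{equation}\label{eq:bracket}
\sqrt{\frac1{2\pi}\Big(\frac1j+\frac1n\Big)}+\frac1n+\frac1{j-1}+\frac1{n(j-1)} .
\end{equation}
If $m\ge3$, we use $j\ge m$ and $n\ge m-1$ to see that $\sqrt m$ times \eqref{eq:bracket} is at most
\[
\sqrt{\frac1{2\pi}\Big(1+\frac m{m-1}\Big)}+\frac{2\sqrt m}{m-1}+\frac{\sqrt m}{(m-1)^2}.
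\]
This decreases in $m$ and is less than $2.8$ at $m=3$. So $\eps_j\le3\kappa^2/\sqrt m$ in all cases.

By part (a), the bound $\eps_j\le\sqrt m/(B+1)$ follows from $\sqrt{v_j/(2\pi)}+j/B\le\sqrt m$. We check this in four cases.
\begin{itemize}
\item If $j=B$, both sides equal $1$.
\item If $j=B-1$, then $m=2$ and $v_j<1$, so the left side is below $1.4$.
\item If $j=2\le B-2$, then $m=2$ and the left side is below $\pi^{-1/2}+1/2<1.1$.
\item If $m\ge3$, then $v_j\le m$ and the left side is at most $0.4\sqrt m+1\le\sqrt m$.
\end{itemize}
The last inequality in \eqref{eq:cost} bounds a minimum by a geometric mean. \qed

\section{Proof of Proposition~\ref{prop:fine}}\label{app:fine}

Let $q=j/B$, and let $\beta$ have the $\mathrm{Beta}(j,B+1-j)$ law. Its distribution function is $G_j$ and its density is $j\binom Bjw^{j-1}(1-w)^{B-j}$. Put $b_j=\PP(\Bin(B,q)=j)$. In Stirling's formula $n!=\sqrt{2\pi n}(n/e)^ne^{\theta_n}$, one has $1/(12n+1)<\theta_n<1/(12n)$ \citep{robbins}. Thus $\theta_n$ is positive and decreasing, and
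\begin{equation}\label{eq:stirling}
b_j\le(2\pi v_j)^{-1/2},\qquad1\le j\le B-1 .
\end{equation}

\paragraph{Part (a).} By \eqref{eq:LG}, $\eps_j\le\int_0^qG_j=\EE(q-\beta)_+$. We have $(B+1)(q-w)=\{j-(B+1)w\}+q$ and
\[
\frac d{dw}\big\{w^j(1-w)^{B-j+1}\big\}=\{j-(B+1)w\}\,w^{j-1}(1-w)^{B-j}.
\]
Integrating over $[0,q]$ gives $(B+1)\EE(q-\beta)_+=v_jb_j+q\,G_j(q)$. Now apply \eqref{eq:stirling}, or use $v_B=0$ if $j=B$.

\paragraph{Part (b).} For $0<w\le q$, define
\[
\eta(w)=\frac{\kappa^2(q-w)}{(1-q)w}.
\]
Fix $0<u\le q$, and let $A_u=\{w\in(0,q]:w+\eta(w)\le u\}$. If $w\in A_u$, then
\[
(1-q)u(u-w)\ge(1-q)w\,\eta(w)=(q-w)\kappa^2,
\]
so $L_j(u)\ge G_j(w)$ by Lemma~\ref{lem:tilt}. Letting $w$ approach $\sup A_u$ gives $L_j(u)\ge\PP(\beta\in A_u)$; this is trivial if $A_u$ is empty. Therefore
\[
G_j(u)-L_j(u)\le\PP\big(\beta\le u<\beta+\eta(\beta)\big).
\]
For $0<s\le q$, Fubini's theorem now gives
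\[
\int_0^s(G_j-L_j)\le\EE[\eta(\beta)\ind\{\beta\le s\}]
=\frac{\kappa^2q}{1-q}\binom Bj\int_0^s(j-Bw)\,w^{j-2}(1-w)^{B-j}\,dw .
\]
Write $j-Bw=(j-1-Bw)+1$, and use
\begin{gather*}
\frac d{dw}\big\{w^{j-1}(1-w)^{B-j+1}\big\}=(j-1-Bw)\,w^{j-2}(1-w)^{B-j},\\
q\binom Bj\int_0^1w^{j-2}(1-w)^{B-j}\,dw=\frac1{j-1}.
\end{gather*}
We obtain
\begin{equation}\label{eq:partial}
\int_0^s(G_j-L_j)\le\kappa^2\bigg\{b_j\Big(\frac sq\Big)^{j-1}\Big(\frac{1-s}{1-q}\Big)^{B-j+1}+\frac B{(j-1)(B-j)}\bigg\}.
\end{equation}
Taking $s=q$ and using \eqref{eq:LG} and \eqref{eq:stirling} proves (b).

\paragraph{Part (c).} By \eqref{eq:mixtail}, $G_j-L_j\le B\kappa^2/2$. With \eqref{eq:LG}, this gives $\eps_j\le j\kappa^2/2$. It remains to show that $\eps_j\le2\kappa^2$ for $j\ge5$. If $j\le B-1$, this follows from (b), since \eqref{eq:bracket} is then at most $\sqrt{0.6/\pi}+1.5<2$.

For $j=B$, let $\bar p=u>0$ and $d_i=p_i/u-1$, so that $\sum_id_i=0$. If $\sum_id_i^2<1$, then $0<\prod_i(1-d_i)\le1$ by the arithmetic--geometric mean inequality. Hence
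\[
\prod_i(1+d_i)\ge\prod_i(1-d_i^2)\ge1-\sum_id_i^2 .
\]
The inequality between the outer terms is trivial if $\sum_id_i^2\ge1$. Multiplying by $u^B$ gives $u^B-\prod_ip_i\le B\sigma^2(p)u^{B-2}$. So $\eps_B\le\kappa^2B/(B-1)\le2\kappa^2$. \qed

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\paragraph{Part (i).} Assume $\kappa>0$, and let $m=m_j$ and $u_0=(j-1)/B$. Consider the segment from $u_0\one$ to a vector with $j-1$ ones and $B+1-j$ zeros. It contains a vector $p$ with
\[
\bar p=u_0,\qquad\sigma^2(p)=\min\{\kappa^2,u_0(1-u_0)\}.
\]
The numbers $j-1$ and $B+1-j$ sum to $B$, and the smaller of them lies in $[m/2,m]$. Hence
\begin{equation}\label{eq:u0}
m/4\le Bu_0(1-u_0)\le m .
\end{equation}

For $0\le\lambda\le1$ we have $\lambda p\in\mathcal P_\kappa(\lambda u_0)$, and $S_{\lambda p}$ has the law of $\Bin(S_p,\lambda)$. If $\lambda$ is uniform, then $\Bin(s,\lambda)$ is uniform on $\{0,\dots,s\}$. So
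\[
g(s):=\int_0^1\PP(\Bin(s,\lambda)\ge j)\,d\lambda=\Big(1-\frac j{s+1}\Big)_+ .
\]
Restrict the integral defining $\eps_j$ to $[0,u_0]$ and apply Lemma~\ref{lem:mix} to $p$:
\begin{equation}\label{eq:lower1}
\eps_j(\kappa)\ge u_0\{\EE g(S_{u_0\one})-\EE g(S_p)\}=\frac{(j-1)\sigma^2(p)}2\,\EE\nabla^2g(Y).
\end{equation}
The second difference $\nabla^2g(y)$ equals $0$ for $y\le j-2$, equals $1/(j+1)$ for $y=j-1$, and equals $-\omega_y$ for $y\ge j$, where
\[
\omega_y=\frac{2j}{y(y+1)(y+2)},\qquad\sum_{y\ge J}\omega_y=\frac j{J(J+1)} .
\]
In particular $\sum_{y\ge j}\omega_y=1/(j+1)$. Writing $h=h_p$, we get
\begin{equation}\label{eq:lower2}
\EE\nabla^2g(Y)=\sum_{y=j}^\infty\omega_y\{h(j-1)-h(y)\}.
\end{equation}

Since $\EE S_p=j-1$, \eqref{eq:hoeff} shows that the left side of \eqref{eq:mixtail} is nonpositive for $y\le j-1$ and nonnegative for $y\ge j$. So $h$ is nondecreasing up to $j-1$ and nonincreasing afterwards. Every term of \eqref{eq:lower2} is therefore nonnegative, and $h(y)\le1/(y-j+2)$ for $y\ge j-1$.

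Adding an independent uniform variable on $(-1/2,1/2)$ to $Y$ produces a density bounded by $h(j-1)$. A density bounded by $M$ has variance at least $1/(12M^2)$. Thus, by Lemma~\ref{lem:mix} and \eqref{eq:u0},
\[
h(j-1)\ge(1+12\Var Y)^{-1/2}\ge(12m+13)^{-1/2}\ge\frac1{5\sqrt m}.
\]
Let $J=j-2+\lceil10\sqrt m\rceil$. Then $h(y)\le1/(10\sqrt m)$ for $y\ge J$, and $j<J+1\le j+10\sqrt j\le9j$. So \eqref{eq:lower2} is at least
\[
\frac1{10\sqrt m}\cdot\frac j{J(J+1)}\ge\frac1{810\,j\sqrt m}.
\]
By \eqref{eq:lower1} and $j-1\ge j/2$, we conclude that $\eps_j(\kappa)\ge\sigma^2(p)/(3240\sqrt m)$. With \eqref{eq:u0}, this proves (i) with $c=1/12960$.

\paragraph{Part (ii).} Take any sequence of triples $(B,j,\kappa)$ with $m_j\to\infty$ and $\kappa>0$. Write $q=j/B$, $v=v_j$ and $r=B\kappa^2/v$. Since $\min\{j,B-j\}/2\le v\le\min\{j,B-j\}$, we have $v\to\infty$. By passing to subsequences, we may assume that $r\to r_0\in[0,\infty]$. Let $\phi$ and $\overline\Phi$ be the standard normal density and upper tail.

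For $x\ge0$, put $u_x=q-x\sqrt v/B$. Let $Q(x)=G_j(u_x)-L_j(u_x)$ if $u_x\ge0$, and $Q(x)=0$ otherwise. By \eqref{eq:LG}, $B\eps_j/\sqrt v=\int_0^\infty Q$. So we must prove that
\begin{equation}\label{eq:goal}
\int_0^\infty Q(x)\,dx\sim\frac{1-\sqrt{(1-r)_+}}{\sqrt{2\pi}} .
\end{equation}
For $x$ in a bounded set, $u_x>0$ eventually, and $|Bu_x(1-u_x)-v|\le x\sqrt v$. Hence every $p$ with $\bar p=u_x$ satisfies
\begin{equation}\label{eq:moments}
\EE S_p=j-x\sqrt v,\qquad\Var S_p=Bu_x(1-u_x)-B\sigma^2(p)=v-B\sigma^2(p)+O(\sqrt v).
\end{equation}
As $p$ moves along a segment from $u_x\one$ to a vector of the same mean with at most one coordinate in $(0,1)$, $\Var S_p$ takes every value between $1/4$ and $Bu_x(1-u_x)$.

\emph{Case $r_0>0$.} Fix $x>0$ and let $\tau=\sqrt{(1-r_0)_+}$. By the above, the minimum of $\Var(S_p)/v$ over $\mathcal P_\kappa(u_x)$ tends to $\tau^2$. Along any sequence with $\bar p=u_x$ and $\Var(S_p)/v\to s^2$, $s\ge0$, we have $\PP(S_p\ge j)\to\overline\Phi(x/s)$. This follows from Lindeberg's theorem if $s>0$, and from Chebyshev's inequality if $s=0$, where the limit is read as $0$. The limit increases with $s$, so
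\[
Q(x)\to\overline\Phi(x)-\overline\Phi(x/\tau).
\]
With $\beta$ as in Section~\ref{app:fine}, the beta moments give $B^2\EE(\beta-q)^2\le v+2$. Hence $Q(x)\le\PP(\beta\le u_x)\le\min\{1,3/x^2\}$ once $v\ge1$. By dominated convergence, $\int_0^\infty Q\to(1-\tau)/\sqrt{2\pi}>0$, which is \eqref{eq:goal}.

\emph{Case $r_0=0$.} Fix $A>0$. We first show that
\begin{equation}\label{eq:llt}
v\{h_p(j-1)-h_p(j)\}-x\phi(x)\to0
\end{equation}
uniformly over $x\in[0,A]$ and nonconstant $p\in\mathcal P_\kappa(u_x)$. The law $h_p$ is a mixture of the laws of variables $Y'=1+S^{(i,i')}_{p(t)}$. By \eqref{eq:moments} and $B\kappa^2=o(v)$, each of these has mean $j-x\sqrt v+O(1)$ and variance $v(1+o(1))$, uniformly. It suffices to treat an arbitrary sequence of such variables with $x\to x_0$. By Lindeberg's theorem, $(Y'-j)/\sqrt v$ converges in law to $N(-x_0,1)$. Fourier inversion gives
\[
v\{\PP(Y'=j-1)-\PP(Y'=j)\}=\frac1{2\pi}\int_{-\pi\sqrt v}^{\pi\sqrt v}\sqrt v\,\big(e^{\mathrm i\xi/\sqrt v}-1\big)\,\EE e^{\mathrm i\xi(Y'-j)/\sqrt v}\,d\xi .
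\]
A shifted Bernoulli sum satisfies $|\EE e^{\mathrm i\theta Y'}|\le\exp\{-(1-\cos\theta)\Var Y'\}$, and $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. So the integrand is eventually dominated by $|\xi|e^{-\xi^2/\pi^2}$. The right side therefore tends to
\[
\frac1{2\pi}\int_{\mathbb R}\mathrm i\xi\,e^{-\mathrm i\xi x_0-\xi^2/2}\,d\xi=x_0\phi(x_0),
\]
which proves \eqref{eq:llt}.

By \eqref{eq:mixtail},
\[
\frac{Q(x)}r=\max_{p\in\mathcal P_\kappa(u_x)}\frac{\sigma^2(p)}{2\kappa^2}\,v\{h_p(j-1)-h_p(j)\},
\]
where the constant vector contributes $0$. The value $\sigma(p)=\kappa$ is eventually attainable for all $x\in[0,A]$. Hence $Q(x)/r\to x\phi(x)/2$ uniformly on $[0,A]$.

For the remaining range, apply \eqref{eq:partial} with $s=u_A$, together with \eqref{eq:stirling}:
\begin{align*}
\frac1r\int_A^\infty Q&=\frac{\sqrt v}{\kappa^2}\int_0^{u_A}(G_j-L_j)\\
&\le\frac1{\sqrt{2\pi}}\Big(1-\frac{A\sqrt v}j\Big)^{j-1}\Big(1+\frac{A\sqrt v}{B-j}\Big)^{B-j+1}+\frac{j}{(j-1)\sqrt v}.
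\end{align*}
Expanding the logarithms and using $v/j+v/(B-j)=1$, we see that the right side tends to $\phi(A)$. Letting $A\to\infty$ gives
\[
\frac1r\int_0^\infty Q\to\frac12\int_0^\infty x\phi(x)\,dx=\frac1{2\sqrt{2\pi}} .
\]
Since $1-\sqrt{1-r}\sim r/2$, this is \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Unimodality.} Continuity was shown in Lemma~\ref{lem:path}. Unimodality is preserved by infima and by pointwise limits. By \eqref{eq:envelope}, it therefore suffices to show that $u\mapsto f(\gamma_p(u))$ is unimodal for every $p\in(0,1)^B$, since every other path is a limit of these. For one-sided intervals this function is monotone, so let $1\le k<l\le B$.

For $0<u<1$, write $P_u(j)=\PP(S_{\gamma_p(u)}=j)$, which is positive for $0\le j\le B$. Let $o_1,\dots,o_B$ be the odds of the coordinates of $\gamma_p(u)$, and let $e_j$ be their $j$th elementary symmetric polynomial. Then $P_u(j)/P_u(j-1)=e_j/e_{j-1}$. Newton's inequalities \citep[Theorem 51]{hlp} state that the sequence $e_j/\binom Bj$ is log-concave. We use two consequences, for $1\le j\le B$.
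\begin{enumerate}[label=(N\arabic*)]
\item The ratio $jP_u(j)/\{(B-j+1)P_u(j-1)\}$ is nonincreasing in $j$. This restates the inequalities.
\item The ratio $P_u(j)/P_u(j-1)$ is nondecreasing in $u$. Indeed, let $e'_j$ denote the polynomials with $o_i$ omitted, with $e'_{-1}=e'_B=0$. Then $e_j/e_{j-1}=(e'_j+o_ie'_{j-1})/(e'_{j-1}+o_ie'_{j-2})$. This is nondecreasing in $o_i$ because $(e'_{j-1})^2\ge e'_je'_{j-2}$, and every $o_i$ increases with $u$.
\end{enumerate}
For any $x\in[0,1]^B$, the $i$th partial derivative of $\PP(S_x\ge j)$ is $\PP(S_x^{(i)}=j-1)$. Counting successes and failures gives
\[
\sum_ix_i\PP(S_x^{(i)}=j-1)=j\,\PP(S_x=j),\qquad
\sum_i(1-x_i)\PP(S_x^{(i)}=j-1)=(B-j+1)\PP(S_x=j-1).
\]
The derivative of $\gamma_p$ is $\gamma_p(u)/u$ for $u<\bar p$, and $(\one-\gamma_p(u))/(1-u)$ for $u>\bar p$. Hence
\[
K_j(u):=\frac d{du}\PP(S_{\gamma_p(u)}\ge j)=
\begin{cases}
jP_u(j)/u,&u<\bar p,\\
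(B-j+1)P_u(j-1)/(1-u),&u>\bar p.
\end{cases}
\]
By (N2), $K_l/K_k$ is nondecreasing on each of $(0,\bar p)$ and $(\bar p,1)$. By (N1), its left and right limits at $\bar p$ satisfy
\[
\frac{lP_{\bar p}(l)}{kP_{\bar p}(k)}\le\frac{(B-l+1)P_{\bar p}(l-1)}{(B-k+1)P_{\bar p}(k-1)} .
\]
So $K_l/K_k$ is nondecreasing on $(0,1)\setminus\{\bar p\}$. The derivative $K_k-K_l$ of the continuous function $f\circ\gamma_p$ can thus change sign only from positive to negative. This proves unimodality.

\paragraph{The lower bound in \eqref{eq:exact}.} For $0\le x\le1$, the sets $A_x=\{u:\Lambda(u)>x\}$ are nested intervals. Write $|A_x|$ for their lengths. In any admissible model, \eqref{eq:count} gives
\[
C_{k,l}\ge\EE\Lambda(\overline F(Z))=\int_0^1\PP(\overline F(Z)\in A_x)\,dx
\ge\int_0^1(|A_x|-\delta)_+\,dx=\int_0^1\Lambda-\int_0^1\min\{|A_x|,\delta\}\,dx .
\]
Every interval $J\subset[0,1]$ of length $\delta$ satisfies
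\[
\int_J\Lambda=\int_0^1|A_x\cap J|\,dx\le\int_0^1\min\{|A_x|,\delta\}\,dx .
\]
Because the $A_x$ are nested, there is a closed interval $J^*\subset[0,1]$ of length $\delta$ that contains every $A_x$ of length at most $\delta$ and lies in the closure of every longer one. Equality holds for $J^*$. This proves that $C_{k,l}$ is at least the right side of \eqref{eq:exact}.

\paragraph{The upper bound in \eqref{eq:exact}.} Fix an integer $N\ge1$. For $0\le n\le N$, let $p^n$ attain the minimum in $\Lambda(n/N)$. Define the measurable map $p(u)=\gamma_{p^n}(u)$, where $n=\lfloor Nu\rfloor$. By Lemma~\ref{lem:path}, $p(u)\in\mathcal P_\kappa(u)$ and $f(p(u))\le\Lambda(u)+2B/N$.

Let $u^*=0$ if $k\ge1$, and $u^*=1$ if $k=0$. In both cases $\Lambda(u^*)=0$. With $U$ uniform, let $Z=U$ if $U\notin J^*$, and $Z=u^*$ otherwise. Put $\psi(Z)=Z$. Given $Z$, let the $W_i$ be independent, with $W_i=Z-1$ with probability $p_i(Z)$ and $W_i=Z+1$ otherwise. Then $\mathbf F(Z)=p(Z)$ and $\overline F(Z)=Z$. So $\sigma_Z\le\kappa$, $\Delta\le\PP(Z\ne U)\le\delta$, and
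\[
C_{k,l}\le\int_0^1\Lambda-\int_{J^*}\Lambda+\frac{2B}N .
\]
Letting $N\to\infty$ completes the proof of \eqref{eq:exact}.

\paragraph{Proof of \eqref{eq:additive}.} By \eqref{eq:integrals}, $R$ is the integral of the nonnegative function $\Lambda-L_k+H_l$. For one-sided intervals this function vanishes. Let $1\le k<l\le B$. By \citet{hoeffding63}, each tail of $S_p$ at distance $t$ from its mean has probability at most $e^{-2t^2/B}$. There are three ranges.
\begin{itemize}
\item If $Bu\le k$, then $\Lambda\le L_k$, so the function is at most $H_l(u)\le e^{-2(l-k)^2/B}$.
\item If $Bu\ge l-1$, then $\Lambda\le1-H_l$, so the function is at most $1-L_k(u)\le e^{-2(l-k)^2/B}$.
\item If $k\le Bu\le l-1$, then $L_k=G_k$ and $H_l=G_l$ by \eqref{eq:LG}. Since $\Lambda\le G_k-G_l$, the function vanishes.
\end{itemize}
Integrating over $u$ gives the bound on $R$. \qed

\section{Proof of Remark~\ref{rem:compute}}\label{app:compute}

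We use the perturbation argument of \citet{hoeffding56} with one more constraint. Among the minimizers of $f$ on $\mathcal P_\kappa(u)$, choose one that maximizes $\sum_ip_i^2$ and, subject to that, $\sum_ip_i^3$.

Suppose three coordinates are distinct and lie in $(0,1)$. With the others fixed, $f$ is an affine function of their elementary symmetric polynomials $e_1,e_2,e_3$. Perturbing the constant term of the cubic with these roots moves $e_3$ in either direction and fixes $e_1$ and $e_2$. It therefore fixes $\bar p$ and $\sigma(p)$. By minimality, $f$ does not change. But $\sum_ip_i^3$ increases with $e_3$, a contradiction.

Suppose next that two coordinates are distinct and lie in $(0,1)$, and that $\sigma(p)<\kappa$. We can move their product in either direction with their sum fixed. Again $f$ does not change, while $\sum_ip_i^2$ can be increased, a contradiction.

There are $O(B^3)$ choices for the multiplicities of $0$, $1$ and the interior values. For each choice, the equation $\bar p=u$, together with $\sigma(p)=\kappa$ if there are two interior values, has at most two solutions. \qed

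\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

\paragraph{Reduction to independent variables.} Add $0$ and $\one$ to the totally ordered set of vectors $\mathbf F(z)$, and take the closure. The result is compact and totally ordered, so $p\mapsto\bar p$ is injective on it. Extend the inverse map linearly across the gaps in its domain. This gives a coordinatewise nondecreasing path $\gamma:[0,1]\to[0,1]^B$ such that $\gamma(u)$ has mean $u$, and $\mathbf F(Z)=\gamma(T)$ almost surely, where $T=\overline F(Z)$. Each coordinate $\gamma_i$ is a $B$-Lipschitz distribution function on $[0,1]$.

Let $U_1,\dots,U_B$ be independent of each other and of $T$, with distribution functions $\gamma_i$. Put $U_{(0)}=0$ and $U_{(B+1)}=1$. By \eqref{eq:count}, $C_{k,l}$ is the probability that $T$ lies in the set $\{u\in[0,1]:k\le\#\{i:U_i\le u\}<l\}$. This set is an interval with endpoints $U_{(k)}$ and $U_{(l)}$. Conditioning on the $U_i$ gives
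\[
|C_{k,l}-\EE U_{(l)}+\EE U_{(k)}|\le\Delta .
\]
It suffices to prove, for $1\le j\le B$, that
\begin{equation}\label{eq:orderbound}
\EE U_{(j)}\ge\frac{j^2}{B(j+1)}=\frac j{B+1}-\eps^*_{B+1-j}.
\end{equation}
Indeed, the variables $1-U_i$ also have uniform average law, and \eqref{eq:orderbound} applied to them gives $\EE U_{(j)}\le j/(B+1)+\eps_j^*$.

\paragraph{An identity.} Ties have probability zero. The variables $V_i=\gamma_i(U_i)$ are IID uniform. Let $I$ be the index with $U_I=U_{(j)}$. We claim that
\begin{equation}\label{eq:identity}
B\,\EE U_{(j)}=j-\EE V_I .
\end{equation}
Let $U_i'$ be an independent copy of $U_i$, and let $N_i(x)=\#\{i'\ne i:U_{i'}<x\}$. Since $\sum_i\gamma_i(u)=Bu$, the left side of \eqref{eq:identity} equals $\sum_i\PP(U_i'<U_{(j)})$. The event $U_i'<U_{(j)}$ occurs exactly when $N_i(U_i')+\ind\{U_i<U_i'\}\le j-1$. Integrating out $U_i$ gives
\[
\PP(U_i'<U_{(j)})=\PP(N_i(U_i')\le j-1)-\EE\big[\gamma_i(U_i')\,\ind\{N_i(U_i')=j-1\}\big].
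\]
The right side is unchanged if $U_i'$ is replaced by $U_i$, and $N_i(U_i)+1$ is the rank of $U_i$. Summing over $i$ proves \eqref{eq:identity}.

\paragraph{Bounding the remainder.} Fix $t\in(0,1)$ and let $c_i=\max\{x\in[0,1]:\gamma_i(x)\le t\}$, so that $V_i\le t$ exactly when $U_i\le c_i$. Relabel so that $c_1\le\dots\le c_B$. The event that $U_i\le c_i$ for all $i\le j$ has probability $t^j$, and on it $U_{(j)}\le c_j$. On this event $U_I\le c_I$: this is immediate if $I\le j$, and otherwise $U_I\le c_j\le c_I$. Hence $\PP(V_I\le t)\ge t^j$ for every $t$, and so $\EE V_I\le j/(j+1)$. With \eqref{eq:identity}, this proves \eqref{eq:orderbound}.

\paragraph{Sharpness.} Let $\psi(Z)=Z$ be uniform on $(0,1)$. Independently, let $j$ of the $W_i$ be uniform on $(0,j/B)$ and the others uniform on $(j/B,1)$. Then $\overline F(Z)=Z$, so $\Delta=0$, and
\[
\PP(Z<W_{(j)})=\EE W_{(j)}=\frac jB\cdot\frac j{j+1}.
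\]
Thus \eqref{eq:orderbound} is attained. Reflecting about $1/2$ the example for rank $B+1-j$ attains the upper bound on $\EE U_{(j)}$. These examples cover both bounds for all one-sided intervals. \qed

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
The variable $U=F(\psi(Z))$ is uniform, and $|F_i(Z)-U|\le D_i$. Hence $\sigma_Z\le D$ and $|\overline F(Z)-U|\le D$. Enlarging or shrinking an interval by $\kappa$ at both ends gives $\Delta\le2\kappa+\PP(D>\kappa)$, as in Proposition 1 of \citet{pk}. Now apply Theorem~\ref{thm:master} and Proposition~\ref{prop:fine}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strat}]
Apply Theorem~\ref{thm:master} with $\kappa=1/2$ and $l=B+1-k$, and use the first inequality in \eqref{eq:tailcost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cp}]
Let $R'$ be an independent draw from the average calibration law. Conditioning on $R_1,\dots,R_B$ shows that $\PP(R_{B+1}\le R_{(j)})$ and $\PP(R'\le R_{(j)})$ differ by at most $d$.

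If the calibration laws are continuous, apply Theorem~\ref{thm:mono} with $W_i=R_i$, $\psi(Z)=Z=R'$, $k=0$ and $l=j$. Here $\Delta=0$, and
\[
\frac j{B+1}-\eps^*_{B+1-j}=\frac{j-1}B+\frac1{B(j+1)},\qquad
\frac j{B+1}+\eps_j^*=\frac jB-\frac1{B(B+2-j)} .
\]
This gives both bounds and their sharpness.

For general laws, add independent $N(0,t^2)$ noise to $R_1,\dots,R_B$ and $R'$. The perturbed $R'$ still has the average law, so the lower bound holds for every $t>0$. The condition $R'\le R_{(j)}$ defines a closed subset of $\mathbb R^{B+1}$. By the portmanteau theorem, the lower bound persists as $t\to0$.
\end{proof}

\end{document}
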